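\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Normalized Nearest Neighbor Entropy Estimator is Adaptively\\ Minimax Rate-Optimal under Anisotropy and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of differential entropy for densities on $\bR^d$ that may vanish, be unbounded, and have polynomial tails of any index $q$. Smoothness is of order $s_i\in(0,2]$ in $L^{p_i}$ along the $i$-th vector of an unknown orthonormal basis. When all $p_i$ are finite, we show that the minimax rate is $(n\ln n)^{-\theta}+n^{-1/2}$, with an explicit exponent $\theta$. One nearest neighbor estimator attains this rate without knowing the basis or any parameter of the class. If some $p_i$ is infinite, the upper bound still holds and is optimal up to logarithmic factors. The estimator is a normalized and reweighted Kozachenko--Leonenko statistic whose bias is nonnegative for every choice of metric, so that the metric can be selected by minimization. We also extend the risk bound of Jiao, Gao and Han for the unmodified estimator from H\"older balls on the torus to these classes, without its logarithmic factor.
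\end{abstract}

\section{Introduction}

Differential entropy is the quantity from which mutual information is built, and its estimation is a basic step in many methods of data analysis; see~\cite{beirlant} for a survey. Let $X_1,\dots,X_n$ be independent with density $f$ on $\bR^d$ or on the torus $\bR^d/\mathbb{Z}^d$. We wish to estimate
\[
h(f)=-\int f(x)\ln f(x)\,dx,
\]
and we measure an estimator $\hat h$ on a class $\cF$ by
\[
\cR_n(\hat h;\cF)=\sup_{f\in\cF}\big(\bE_f(\hat h-h(f))^2\big)^{1/2}.
\]

Write $R_{i,k}$ for the distance from $X_i$ to its $k$-th nearest neighbor among the other observations, $V_d$ for the volume of the unit ball, and $\psi$ for the digamma function. The Kozachenko--Leonenko (KL) estimator~\cite{kl} is
\begin{equation}\label{eq:kl}
\hat h_{n,k}=-\psi(k)+\frac1n\sum_{i=1}^n\ln\big(nV_dR_{i,k}^d\big).
\end{equation}
Jiao, Gao and Han~\cite{jgh} proved that, for fixed $k$, its risk over a H\"older ball of order $s\in(0,2]$ on the torus is at most
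\begin{equation}\label{eq:jgh}
C\big(n^{-\frac{s}{s+d}}\ln(n+1)+n^{-\frac12}\big).
\end{equation}
The density need not be bounded below, and the estimator does not use $s$. They conjectured that the logarithm is unnecessary.

The closest minimax results are those of Han, Jiao, Weissman and Wu~\cite{hjww}. For compactly supported densities with isotropic smoothness $s\le2$ in $L^p$, $2\le p<\infty$, they found the rate $(n\ln n)^{-s/(s+d)}+n^{-1/2}$, with an estimator that needs $s$. They also treated tails controlled by an Orlicz function of rapid growth, a condition that excludes polynomial tails. Some restriction on the tails is needed for a polynomial rate: without one, the risk over anisotropic Nikolskii classes is at least of order $(\ln n)^{-3}$~\cite[Theorem 5]{gl}.

For nearest neighbor methods on $\bR^d$, Devroye and Gy\"orfi~\cite{dg} characterized the $L^1$ consistency of the KL estimator. Rates were obtained in~\cite{df,bsy} under conditions that compare the derivatives of $f$ with $f$ itself. Zhao and Lai~\cite{zl} treated densities with bounded Hessian and possibly heavy tails, up to logarithmic factors. They use a truncated estimator and a different tail condition, stated in terms of the small values of $f$.

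In this paper the smoothness, the directions in which it holds, the norms in which it is measured and the tail index are all unknown, and we adapt to all of them at once.

\subsection{Main Contribution}

Let $\Delta_v^2f(x)=f(x+v)-2f(x)+f(x-v)$. Fix $s\in(0,2]^d$, $p\in[1,\infty]^d$, $q\in(0,\infty]$, $L>0$ and $M\ge\sqrt d$. The class $\cF=\cF(s,p,q,L,M)$ consists of the densities $f$ such that, for $X\sim f$ and some orthonormal basis $e_1,\dots,e_d$ depending on $f$,
\begin{align}
\|\Delta^2_{te_i}f\|_{p_i}&\le Lt^{s_i} &&(0<t<1,\ 1\le i\le d),\label{eq:smooth}\\
\bP\big(|X|>M\delta^{-1/q}\big)&\le\delta &&(0<\delta\le1).\label{eq:tail}
\end{align}
Condition~\eqref{eq:tail} follows from $\bE|X|^q\le M^q$, and for $q=\infty$ it means bounded support. On the torus we always take $q=\infty$, and the condition is vacuous. Define
\begin{equation}\label{eq:theta}
\gamma_i=1+\frac dq\Big(1-\frac1{p_i}\Big),\qquad
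\sigma_i=\frac{s_i}{\gamma_i},\qquad
\theta=\Big(1+\frac dq+\sum_{i=1}^d\frac1{\sigma_i}\Big)^{-1}.
\end{equation}

In the following statements, $n$ is sufficiently large. The threshold for $n$ and the positive constants $c,C$ depend only on $s,p,q,L,M,d$, and in Theorem~\ref{thm:kl} also on $k$.

\begin{theorem}\label{thm:upper}
The estimator $\tilde h_n$ defined in~\eqref{eq:final} below, which depends only on the sample, satisfies
\[
\cR_n(\tilde h_n;\cF)\le C\big((n\ln n)^{-\theta}+n^{-\frac12}\big)
\]
for every class $\cF=\cF(s,p,q,L,M)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\iota=\sum_{i:\,p_i=\infty}1/s_i$. There is $L_0=L_0(s,p,q,d)$ such that for $L\ge L_0$,
\[
\inf_{\hat h}\cR_n(\hat h;\cF)\ge c\Big(\big(n(\ln n)^{1+2\iota}\big)^{-\theta}+n^{-\frac12}\Big).
\]
In particular, if all $p_i$ are finite, the rate in Theorem~\ref{thm:upper} is the minimax rate.
\end{theorem}

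Along the way we obtain a bound for the KL estimator itself. It depends only on the least smooth direction.

\begin{theorem}\label{thm:kl}
Let $\sigma=\min_i\sigma_i$ and $\theta_0=(1+d/q+d/\sigma)^{-1}$. For every fixed $k$,
\[
\cR_n(\hat h_{n,k};\cF)\le C\big(n^{-\theta_0}+n^{-\frac12}\big).
\]
\end{theorem}

\begin{remark}
The H\"older balls of~\cite{jgh} lie in the classes with $s_i=s$ and $p_i=q=\infty$ (Appendix~\ref{app:class}), for which $\theta=\theta_0=s/(s+d)$. On them, Theorem~\ref{thm:kl} removes the logarithm from~\eqref{eq:jgh}, and Theorem~\ref{thm:upper} gains a further factor $(\ln n)^{s/(s+d)}$ in the first term. Theorem~\ref{thm:lower} then gives the same rate as the lower bound of~\cite{hjww} quoted in~\cite{jgh}. We do not close the logarithmic gap that remains when some $p_i=\infty$.
\end{remark}

\paragraph{The estimator.}
Let $B$ be the Euclidean unit ball, $\lambda$ Lebesgue measure, and $E=AB$ an ellipsoid, with $A$ invertible. Let $\dist_E$ be the distance given by the norm with unit ball $E$; on the torus, take the minimum over integer translates. Define $R^E_{i,k}$ as before, using $\dist_E$, and let $R^E_k(x)$ be the $k$-th smallest of the $n$ numbers $\dist_E(x,X_i)$. With $w(x)=\min\{1,(n^2/|x|)^{2d}\}$, put
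\begin{equation}\label{eq:T}
T_k^E=\psi(n)-\psi(k)+\frac1n\sum_{i=1}^n\ln\frac{\lambda(E)(R^E_{i,k})^d}{w(X_i)}
+\frac kn\int\frac{w(x)\,dx}{\lambda(E)R^E_{k+1}(x)^d}-1 .
\end{equation}
The KL estimator is an estimate of $-\int f\ln g$, where $g$ is a smoothed version of $f$ that need not integrate to one. The last two terms of~\eqref{eq:T} estimate $\int g-1$, and the weight $w$ makes this integral finite. Since $-\int f\ln g+\int g-1\ge h(f)$ for every positive $g$, the bias of $T_k^E$ is nonnegative.

We next combine several values of $k$ in a way that keeps this sign. Let $b_k$ be the $\mathsf{Beta}(k,n-k)$ density. For an integer $K\ge1$, let $J_K$ be the polynomial of degree $K-1$ defined by
\begin{equation}\label{eq:J}
J_K(\sin^2t)=\Big(\frac{\sin Kt}{K\sin t}\Big)^2 .
\end{equation}
For $K\le\ln n$, let $P_K$ be the probability density on $(0,1)$ proportional to
\begin{equation}\label{eq:P}
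J_K\Big(\frac{nu}{20K}\Big)^4(1-u)^{n+2-4K}.
\end{equation}
Up to constant factors, $b_1,\dots,b_{4K-3}$ are the Bernstein basis of degree $4K-4$ multiplied by $(1-u)^{n+2-4K}$. Hence there are unique real weights $c_{K,k}$, summing to one, with $P_K=\sum_{k=1}^{4K-3}c_{K,k}b_k$. Set
\[
S_K^E=\sum_{k=1}^{4K-3}c_{K,k}T_k^E .
\]

Finally, let $\cE_n$ be the set of ellipsoids $AB$ such that $A$ has entries in $n^{-3}\mathbb Z$ and singular values in $[n^{-3},1]$. With $\tau=(\ln n)^3/\sqrt n$, define
\begin{align}
h_n^*&=\min_{E\in\cE_n,\ 1\le K\le\ln n}\big\{S_K^E+e^{8K}\tau\big\},\label{eq:min}\\
\tilde h_n&=\text{the point of }[\,h_n^*-\tau\ln n,\ h_n^*+\tau\ln n\,]\text{ closest to }\hat h_{n,1}.\label{eq:final}
\end{align}
The last step serves only to avoid logarithms in the parametric term.

These results extend~\eqref{eq:jgh} in three ways.
\begin{itemize}
\item \emph{No torus, continuity or boundedness is required.} For instance, densities of bounded variation with $q$ moments have $\theta=(1+d+d/q)^{-1}$. We are not aware of earlier exact minimax rates for differential entropy under polynomial tails or anisotropic smoothness.
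\item \emph{The exponent improves under anisotropy.} If $d=5$, $q=\infty$ and $s=(\frac12,2,2,2,2)$, then $\theta=1/5$, while the isotropic theory gives $1/11$. The estimator also adapts to the number of variables on which $f$ depends (Remark~\ref{rem:dim}).
\item \emph{Adaptation costs nothing in the rate when all $p_i$ are finite.} In particular, the rate of~\cite{hjww} for compactly supported densities is attained without knowing $s$.
\end{itemize}

Several ingredients have precedents. Signed combinations of entropy estimators were used in~\cite{swh,bsy} to cancel terms in an expansion of the bias. The passage from $n$ to $n\ln n$ through polynomials of logarithmic degree comes from~\cite{jvhw,wy,hjww}. Variational bounds are used for divergence estimation in~\cite{nwj}, and ellipsoidal neighborhoods for entropy estimation in~\cite{lsb}. Step~\eqref{eq:final} is a comparison in the manner of Lepski~\cite{lepski}. What we add is the normalization in~\eqref{eq:T}, together with signed weights whose Beta mixture $P_K$ is nonnegative. These give the logarithmic gain and a one-sided bias at the same time.

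Section~\ref{sec:proof} proves the upper bounds, and Section~\ref{sec:future} lists open problems. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Notations}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$ and the parameters of the class. Further dependence is shown by a subscript, and $a\asymp b$ means $a\lesssim b\lesssim a$. The law with density $f$ is $\mu$, and $X\sim\mu$ is independent of the sample. We put
\[
\beta=1/q,\qquad \alpha=1/(1+d\beta),\qquad \sigma=\min_i\sigma_i,\qquad \ln^+=\max\{\ln,0\}.
\]
For a random variable $Y$, $\|Y\|_{(m)}=(\bE|Y|^m)^{1/m}$. On the torus, $|x|$ is the distance to $0$, and $\lambda(E)$ remains the volume of $E$ in $\bR^d$.

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:kl}}\label{sec:proof}

We treat the bias and the selection step here, and the stochastic error in Appendix~\ref{app:var}. Appendix~\ref{app:class} shows that every $f\in\cF$ satisfies
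\begin{equation}\label{eq:L1}
\|\Delta^2_{te_i}f\|_1\lesssim t^{\sigma_i}\qquad(0<t<1,\ 1\le i\le d).
\end{equation}
The only properties of $f$ that we use are~\eqref{eq:tail} and~\eqref{eq:L1}. Note from~\eqref{eq:theta} that $\theta\le\sigma/(1+\sigma)<1$ and $\theta\le q$.

For an ellipsoid $E$, $t>0$ and $0<u<1$, define
\[
F_x(t)=\mu\{y:\dist_E(x,y)\le t\},\qquad f_t(x)=\frac{F_x(t)}{\lambda(E)t^d},
\]
\[
r(x,u)=\min\{t:F_x(t)\ge u\},\qquad g_u(x)=\frac{u}{\lambda(E)r(x,u)^d}.
\]
Since $F_x$ is continuous, $g_u(x)=f_{r(x,u)}(x)$. The function $g_u$ does not change when $E$ is dilated.

For $n\le N\le n^2$, set
\[
\varepsilon=N^{-\theta},\qquad \ell_i=\tfrac18\varepsilon^{1/\sigma_i}\in\big[\tfrac1{8N},\tfrac18\big],
\]
and let $A_*$ be the matrix with columns $\ell_ie_i$. We call $E=AB$ \emph{$N$-admissible} if $\|A-A_*\|_{\rm op}\le dn^{-3}$. For $n\ge16d$ this implies $\|A_*^{-1}A-I\|_{\rm op}\le1/2$, and therefore
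\begin{equation}\label{eq:incl}
\tfrac1{16N}B\subset\tfrac12A_*B\subset E\subset\tfrac32A_*B\subset\tfrac3{16}B .
\end{equation}
Rounding the entries of $A_*$ shows that $\cE_n$ contains an $N$-admissible ellipsoid. By~\eqref{eq:incl} such an ellipsoid embeds in the torus. So, on either space, $f_t(x)$ is the average of $f$ over $x+tE$ when $t\le1$.

We need four lemmas. The first two concern radii below and above the admissible scale.

\begin{lemma}\label{lem:small}
If $E$ is $N$-admissible, there is a function $G\ge0$ with $\int G\lesssim\varepsilon$ such that, for almost every $x$ and all $0<t\le1$,
\[
|f_t(x)-f(x)|\le G(x),\qquad f(x)\Big|\ln\frac{f_t(x)}{f(x)}\Big|\le2(d+1)G(x).
\]
The left side of the second inequality is read as zero where $f(x)=0$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $\omega(z)=z+z^\alpha$. If $E$ is $N$-admissible, then for $t\ge1$ and $0<u<1$,
\[
\mu\{x:F_x(t)<u\}+\frac{u}{\lambda(E)t^d}\,\lambda\{x:F_x(t)\ge u\}\lesssim u+\varepsilon\,\omega(Nu/t).
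\]
\end{lemma}

\begin{lemma}\label{lem:weights}
For $1\le K\le\ln n$, we have $P_K(u)\lesssim nK(1+nKu)^{-4}$ and $\sum_k|c_{K,k}|\lesssim6^{4K}$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $1\le k\le n/2-1$, $m\ge2$ and $E\in\cE_n$. Every term in~\eqref{eq:kl} and~\eqref{eq:T} has finite moments of all orders, and
\[
\|\hat h_{n,k}-\bE\hat h_{n,k}\|_{(2)}\lesssim_kn^{-1/2},\qquad
\|T_k^E-\bE T_k^E\|_{(m)}\lesssim km(m+\ln n)\,n^{-1/2}.
\]
\end{lemma}

Lemmas~\ref{lem:small}--\ref{lem:weights} are proved in Appendix~\ref{app:lemmas}, and Lemma~\ref{lem:var} in Appendix~\ref{app:var}. We also use
\begin{equation}\label{eq:logtail}
\bE\ln^+\frac{|X|}{M\delta^{-\beta}}\le\beta\delta\qquad(0<\delta\le1).
\end{equation}
For $\beta>0$ this follows by integrating $\bP(|X|>M\delta^{-\beta}e^y)\le\delta e^{-y/\beta}$ over $y>0$. For $\beta=0$ both sides vanish.

\subsection{Upper bound on $\bE\,|\ln(f(X)/g_u(X))|$}

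Let $E$ be $N$-admissible. We show that for $0<u<1$,
\begin{equation}\label{eq:logbound}
\bE\Big|\ln\frac{f(X)}{g_u(X)}\Big|\lesssim\varepsilon(1+Nu)+\ln\frac1{1-u}.
\end{equation}
If $r(x,u)\le1$, Lemma~\ref{lem:small} applies directly to $g_u(x)$. If $r(x,u)>1$, then $F_x(1)<u$, and we apply it to $f_1(x)$ and use
\[
\ln\frac{g_u(x)}{f_1(x)}=\ln\frac u{F_x(1)}-d\ln r(x,u).
\]
Thus the left side of~\eqref{eq:logbound} is at most
\[
2(d+1)\int G+\bE\ln^+\frac u{F_X(1)}+d\,\bE\ln^+r(X,u)=C_1+C_2+C_3 .
\]
Below we use $\omega(z)\le1+2z$ and $\ln N\lesssim N^{1-\theta}=\varepsilon N$.

\begin{enumerate}
\item Term $C_1$ is $\lesssim\varepsilon$ by Lemma~\ref{lem:small}.
\item Term $C_2$. By Lemma~\ref{lem:large} with $t=1$,
\[
C_2=\int_0^u\mu\{x:F_x(1)<v\}\frac{dv}v\lesssim u+\varepsilon\omega(Nu)\lesssim\varepsilon(1+Nu).
\]
\item Term $C_3$. The ball of radius $M(1-u)^{-\beta}$ about the origin has mass at least $u$. By~\eqref{eq:incl}, it follows that $r(x,u)\le16N(|x|+M(1-u)^{-\beta})$. With $t_*=32MN^{3+\beta}$, we get
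\[
\frac{r(x,u)}{t_*}\le\max\Big\{\frac{|x|}{MN^\beta},\,(1-u)^{-\beta}\Big\}.
\]
Also, $r(x,u)>t$ if and only if $F_x(t)<u$. Lemma~\ref{lem:large} and~\eqref{eq:logtail} now give
\begin{align*}
\bE\ln^+r(X,u)&=\int_1^{t_*}\mu\{x:F_x(t)<u\}\frac{dt}t+\bE\ln^+\frac{r(X,u)}{t_*}\\
&\lesssim u\ln t_*+\varepsilon\omega(Nu)+\frac1N+\ln\frac1{1-u}.
\end{align*}
\end{enumerate}
Since $\ln t_*\lesssim\varepsilon N$, this proves~\eqref{eq:logbound}.

\subsection{Upper bound on the normalizing terms}

For $N$-admissible $E$ and $0<u<1$, we claim that
\begin{equation}\label{eq:massbound}
\int wg_u\le1+C\varepsilon(1+Nu),\qquad \bE\ln\frac1{w(X)}\lesssim\varepsilon .
\end{equation}
We split the integral according to the value of $r=r(x,u)$.

On $\{r\le1\}$ we have $wg_u\le f+G$, which contributes at most $1+C\varepsilon$.

On $\{2^{j-1}<r\le2^j\}$ we have $F_x(2^j)\ge u$ and $g_u\le2^du/(\lambda(E)2^{jd})$. By Lemma~\ref{lem:large}, this set contributes $\lesssim u+\varepsilon\omega(2^{-j}Nu)$. The sum over $1\le j\le\lceil\log_2t_*\rceil$ is $\lesssim u\ln t_*+\varepsilon\omega(Nu)\lesssim\varepsilon(1+Nu)$.

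The set $\{r>t_*\}$ contributes $\lesssim u$, because $\int w\lesssim n^{2d}$ and $\lambda(E)t_*^d\gtrsim N^{2d}$. This proves the first claim.

For the second, $\ln(1/w(x))=2d\ln^+(|x|/n^2)$. If $q=\infty$, this vanishes $\mu$-almost everywhere for large $n$. Otherwise,~\eqref{eq:logtail} with $\delta=(M/n^2)^q$ bounds its mean by a multiple of $n^{-2q}\le N^{-q}\le\varepsilon$.

\subsection{The bias}

Let $E$ be any member of $\cE_n$; note that $B\in\cE_n$. The function $r(x,\cdot)$ is the quantile function of $\dist_E(x,X)$. So, given $X_1=x$, the radius $R^E_{1,k}$ has the law of $r(x,U)$, where $U\sim b_k$ is independent of $X$. Since $\bE\ln U=\psi(k)-\psi(n)$,
\begin{equation}\label{eq:mean1}
\psi(n)-\psi(k)+\bE\ln\big(\lambda(E)(R^E_{1,k})^d\big)=-\int_0^1b_k(u)\,\bE\ln g_u(X)\,du .
\end{equation}
By Lemma~\ref{lem:var}, $\ln g_U(X)$ is integrable. Taking $E$ admissible and using~\eqref{eq:logbound}, we see that $h(f)$ is finite.

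Similarly, $R^E_{k+1}(x)$ has the law of $r(x,U')$ with $U'\sim\mathsf{Beta}(k+1,n-k)$. The density of $U'$ is $(n/k)\,u\,b_k(u)$, so
\begin{equation}\label{eq:mean2}
\bE\Big[\frac kn\int\frac{w(x)\,dx}{\lambda(E)R^E_{k+1}(x)^d}\Big]=\int_0^1b_k(u)\int wg_u\;du .
\end{equation}
We shall integrate our bounds using the elementary estimate
\begin{equation}\label{eq:integrate}
\int_0^1\frac N{(1+Nu)^4}\Big(\varepsilon(1+Nu)+\ln\frac1{1-u}\Big)du\lesssim\varepsilon+\frac1N\lesssim\varepsilon .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:kl}.}
Condition~\eqref{eq:L1} remains true if every $\sigma_i$ is replaced by $\sigma$. With that replacement, $\theta$ becomes $\theta_0$ and the $n$-admissible ellipsoid $A_*B$ is a Euclidean ball. By~\eqref{eq:mean1},
\[
\bE\hat h_{n,k}-h(f)=\ln n-\psi(n)+\int_0^1b_k(u)\,\bE\ln\frac{f(X)}{g_u(X)}\,du .
\]
Here $|\ln n-\psi(n)|\le1/n$, and $b_k(u)\le n(nu)^{k-1}e^{-nu/2}\lesssim_kn(1+nu)^{-4}$. By~\eqref{eq:logbound} and~\eqref{eq:integrate} with $N=n$, the absolute bias is $\lesssim_kn^{-\theta_0}$. Lemma~\ref{lem:var} bounds the variance. \hfill$\square$

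\medskip
We return to the original $\sigma_i$. For $E\in\cE_n$ define
\[
\Phi_E(u)=\int\Big(f\ln\frac f{wg_u}-f+wg_u\Big).
\]
The integrand is nonnegative. By~\eqref{eq:mean1} and~\eqref{eq:mean2}, $\bE T_k^E-h(f)=\int_0^1\Phi_Eb_k$, and this is finite. Taking the linear combination with weights $c_{K,k}$ gives
\begin{equation}\label{eq:sign}
\bE S_K^E-h(f)=\int_0^1\Phi_E(u)P_K(u)\,du\ \ge\ 0\qquad\text{for all $E\in\cE_n$ and $K\le\ln n$.}
\end{equation}
Now take $N=nK$. Combining~\eqref{eq:logbound}, \eqref{eq:massbound}, Lemma~\ref{lem:weights} and~\eqref{eq:integrate}, we obtain
\begin{equation}\label{eq:goodbias}
\bE S_K^E-h(f)\lesssim(nK)^{-\theta}\qquad\text{if $E\in\cE_n$ is $nK$-admissible.}
\end{equation}

\subsection{Selection by minimization}

Let
\[
\Xi=\max_{E\in\cE_n,\ 1\le K\le\ln n}e^{-8K}\,|S_K^E-\bE S_K^E|,\qquad \zeta=n^8\max\{\Xi-\tau,0\},
\]
and take $m=\ln n$. By Lemmas~\ref{lem:weights} and~\ref{lem:var}, and since $K6^{4K}\lesssim e^{8K}$, each variable in the maximum has $\|\cdot\|_{(m)}\lesssim(\ln n)^2/\sqrt n$. There are at most $(2n^3+1)^{d^2}\ln n$ of them, and the $m$-th root of this number is bounded. Hence $\|\Xi\|_{(m)}\le C\tau/\ln n$, and
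\[
\bE\zeta^2\le n^{16}\tau^2\,\bE(\Xi/\tau)^m\le n^{16}\tau^2(C/\ln n)^{\ln n}\lesssim n^{-2}.
\]

Since $e^{8K}\le n^8$, we have $|S_K^E-\bE S_K^E|\le e^{8K}\tau+\zeta$ for all $E$ and $K$. Apply~\eqref{eq:sign} to every candidate in~\eqref{eq:min}, and~\eqref{eq:goodbias} to an admissible one. This yields
\begin{equation}\label{eq:oracle}
-\zeta\ \le\ h_n^*-h(f)\ \le\ \min_{1\le K\le\ln n}\big\{C(nK)^{-\theta}+2e^{8K}\tau\big\}+\zeta .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Suppose that $\theta<1/2$, and take $K=\lceil\frac1{16}(\frac12-\theta)\ln n\rceil$. Then $e^{8K}\tau$ and $\tau\ln n$ are both $o((n\ln n)^{-\theta})$. Since $|\tilde h_n-h_n^*|\le\tau\ln n$, the theorem follows from~\eqref{eq:oracle}.

Suppose that $\theta\ge1/2$. As $\sigma_i\le2$, either $d=1$, or $d=2$ and $\sigma_1=\sigma_2=2$. In both cases $\theta_0=\theta$, so $\hat h_{n,1}$ has risk $\lesssim n^{-1/2}$ by Theorem~\ref{thm:kl}. Taking $K=1$ in~\eqref{eq:oracle} shows that, for large $n$, $h(f)$ is within $\zeta$ of the interval in~\eqref{eq:final}. Projection onto an interval is $1$-Lipschitz, so
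\[
|\tilde h_n-h(f)|\le|\hat h_{n,1}-h(f)|+\zeta .
\]
The risk is therefore $\lesssim n^{-1/2}$. \hfill$\square$

\begin{remark}\label{rem:dim}
The proof of~\eqref{eq:oracle} is valid if some, but not all, of the $\sigma_i$ in~\eqref{eq:L1} are infinite, with $t^\infty=0$ and $1/\infty=0$. Suppose that $f$ is $s$-H\"older on the torus, $s\le2$, and is invariant under translations along an unknown subspace of codimension $d_0>s$. Then $\theta=s/(s+d_0)<1/2$, and $\tilde h_n$ has risk $\lesssim(n\ln n)^{-s/(s+d_0)}$. The ambient dimension affects only the constant.
\end{remark}

\section{Future directions}\label{sec:future}

The minimum in~\eqref{eq:min} runs over $n^{O(d^2)}$ ellipsoids, and we have not optimized the penalties. A practical version would need a faster search. It may help that the lower inequality in~\eqref{eq:oracle} holds for the minimum over any subset of the candidates, even one chosen from the data.

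Averaging over ellipsoids uses only second differences, so our argument does not cover $s_i>2$. Our bounds also differ by a power of $\ln n$ when some $p_i$ is infinite and $\theta<1/2$. Finally, it would be useful to let the ellipsoid vary with the location, for densities whose smooth directions follow curved surfaces.

\appendix

\section{Properties of the density class}\label{app:class}

A function in the H\"older ball of order $s\le2$ and radius $L$ satisfies $|\Delta_v^2f|\le2L|v|^s$. For $s\le1$ this is the triangle inequality. For $s>1$ it follows from
\[
\Delta_v^2f(x)=\int_0^1\big(\nabla f(x+tv)-\nabla f(x-tv)\big)\cdot v\,dt .
\]
So the H\"older balls of~\cite{jgh} are contained in our classes.

To prove~\eqref{eq:L1}, put $\delta=t^{\sigma_i}$. Use H\"older's inequality on the ball of radius $M\delta^{-\beta}+1$, and~\eqref{eq:tail} outside it:
\[
\|\Delta^2_{te_i}f\|_1\lesssim\delta^{-d\beta(1-1/p_i)}t^{s_i}+\delta=\delta^{1-\gamma_i}\delta^{\gamma_i}+\delta=2\delta .
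\]

We next introduce a smoothing operation. Let $W_1,\dots,W_d$ be independent with density $\max\{1-|t|,0\}$. For vectors $a_1,\dots,a_d$ and $r>0$, set $\bar f(x)=\bE f(x+r\sum_iW_ia_i)$. Then
\begin{equation}\label{eq:steklov}
\|f-\bar f\|_1\le\frac12\sum_{i=1}^d\sup_{0<t\le r}\|\Delta^2_{ta_i}f\|_1,\qquad
\|\partial_{a_i}^2\bar f\|_1\le r^{-2}\|\Delta^2_{ra_i}f\|_1,
\end{equation}
where $\partial_a=a\cdot\nabla$ in the sense of distributions. The first bound follows by applying the $d$ symmetric averages one at a time, each being a contraction of $L^1$. The second holds because the density of $rW_i$ has second derivative $r^{-2}(\delta_{-r}-2\delta_0+\delta_r)$, with $\delta_x$ a point mass.

\begin{lemma}\label{lem:class}
If~\eqref{eq:L1} holds, then for all $v\in\bR^d$ and $\Lambda>0$,
\[
\|f(\cdot+v)-f\|_1\lesssim|v|^{\sigma/(1+\sigma)},\qquad \mu\{f>\Lambda\}\lesssim\Lambda^{-\sigma/d}.
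\]
\end{lemma}

\noindent\emph{Proof.} It suffices to treat small $|v|$ and large $\Lambda$. Take $a_i=e_i$ and $r<1/(2\sqrt d)$. By~\eqref{eq:steklov}, $\|f-\bar f\|_1\lesssim r^\sigma$. From the form of the kernel, $\bar f\le r^{-d}$ and $\|\nabla\bar f\|_1\lesssim1/r$. Thus $\|f(\cdot+v)-f\|_1\lesssim r^\sigma+|v|/r$, and we choose $r=|v|^{1/(1+\sigma)}$. For the second bound, choose $r$ with $\Lambda=2r^{-d}$ and note that $f\le2(f-\bar f)$ on $\{f>\Lambda\}$. \hfill$\square$

\section{Variance and higher moments: proof of Lemma~\ref{lem:var}}\label{app:var}

As in~\cite{bd,jgh,dg}, we bound the effect of deleting one observation.

\paragraph{A moment inequality.}
Let $Z$ be a function of the sample, and let $Z^{(j)}$ not depend on $X_j$. The differences $D_j$ of the Doob martingale of $Z$ satisfy $\|D_j\|_{(m)}\le2\|Z-Z^{(j)}\|_{(m)}$. Burkholder's inequality~\cite{burk} states that $\|\sum_jD_j\|_{(m)}\le(m-1)\|(\sum_jD_j^2)^{1/2}\|_{(m)}$ for $m\ge2$. With Minkowski's inequality, it gives
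\begin{equation}\label{eq:burk}
\|Z-\bE Z\|_{(m)}\le2m\sqrt n\,\max_j\|Z-Z^{(j)}\|_{(m)} .
\end{equation}

\paragraph{Counting neighbors.}
Almost surely there are no ties among the distances from any one observation to the others. Let $I_j$ be the set of $i$ such that $X_j$ is one of the $k$ nearest neighbors of $X_i$ for $\dist_E$. Stone's cone argument~\cite{stone} gives
\begin{equation}\label{eq:stone}
|I_j|\le c_dk,
\end{equation}
with $c_d\ge1$ depending only on $d$. We recall it to include the torus. After a linear change of variables, $E$ is a ball. Let $y_i$ be a shortest representative of $X_i-X_j$, and cover $\bR^d$ by $c_d$ cones of angular diameter less than $\pi/3$. If $y_l$ and $y_i$ lie in one cone and $0<|y_l|\le|y_i|$, then $|y_l-y_i|<|y_i|$, so $X_l$ is closer to $X_i$ than $X_j$ is. Each cone therefore contributes at most $k$ indices to $I_j$.

\paragraph{Moments of the logarithmic distances.}
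We claim that the Euclidean distances satisfy
\begin{equation}\label{eq:logmom}
\|\ln(nR_{1,k}^d)\|_{(m)}\lesssim m+\ln k\qquad(1\le k\le n/2,\ m\ge1).
\end{equation}

For the upper tail, let $\rho=M\delta^{-\beta}$, and let $O$ be the number of observations outside the ball of radius $\rho$ about the origin. We count the indices with $R_{i,k}>t$. If $t<2\rho$, partition the ball into $\lesssim(\rho/t)^d$ sets of diameter at most $t$. Each set contains at most $k$ such observations, so the count is at most $O+Ck(\rho/t)^d$. If $t\ge2\rho$, the count is at most $2O$. Indeed, either the ball contains more than $k$ observations, and then none of them is counted, or $O\ge n/2$. By exchangeability, in both cases
\[
\bP(R_{1,k}>t)\lesssim\delta+\frac{k\delta^{-d\beta}}{nt^d}.
\]
Taking $nt^d=kz$ and $\delta=z^{-\alpha}$ gives $\bP(nR_{1,k}^d>kz)\lesssim z^{-\alpha}$ for $z\ge1$.

For the lower tail, it suffices to take $k=1$. By~\eqref{eq:stone} and exchangeability, the nearest neighbor of $X_1$ lies in $\{f>\Lambda\}$ with probability at most $c_d\,\mu\{f>\Lambda\}$. The probability that another observation lies in $\{f\le\Lambda\}$ and within distance $t$ of $X_1$ is at most $n\Lambda V_dt^d$. By Lemma~\ref{lem:class}, with $\Lambda=z^{-d/(\sigma+d)}$,
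\[
\bP(nR_{1,1}^d\le z)\lesssim\Lambda^{-\sigma/d}+\Lambda z\lesssim z^{\sigma/(\sigma+d)}.
\]
The two tail bounds prove~\eqref{eq:logmom}.

Put $Y_{i,k}=\ln(n\lambda(E)(R^E_{i,k})^d)$. For $E\in\cE_n$ we have $R_{i,k}\le R^E_{i,k}\le n^3R_{i,k}$ and $n^{-3d}\le\lambda(E)/V_d\le1$. Hence $\|Y_{i,k}\|_{(m)}\lesssim m+\ln n$.

\paragraph{The sum of logarithms.}
Let $Z=\sum_iY_{i,k}$. Let $Z^{(j)}$ be the same sum computed without $X_j$, keeping the factor $n$ inside the logarithms. Then
\[
Z-Z^{(j)}=Y_{j,k}-\sum_{i\in I_j}(Y_{i,k+1}-Y_{i,k}).
\]
Each $i$ belongs to exactly $k$ of the sets $I_j$. By~\eqref{eq:stone}, H\"older's inequality and exchangeability,
\begin{align*}
\bE\Big|\sum_{i\in I_j}(Y_{i,k+1}-Y_{i,k})\Big|^m
&\le(c_dk)^{m-1}\,\frac1n\,\bE\sum_{l=1}^n\sum_{i\in I_l}|Y_{i,k+1}-Y_{i,k}|^m\\
&\le(c_dk)^m\,\bE|Y_{1,k+1}-Y_{1,k}|^m .
\end{align*}
Thus $\|Z-Z^{(j)}\|_{(m)}\lesssim k(m+\ln n)$. When $E=B$ and $m=2$, inequality~\eqref{eq:logmom} improves this to $\lesssim_k1$. By~\eqref{eq:burk}, the latter proves the assertion about $\hat h_{n,k}$.

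\paragraph{The remaining terms of $T_k^E$.}
By~\eqref{eq:tail}, $\|\ln w(X_j)\|_{(m)}\lesssim m$.

Deleting $X_j$ can only increase $R^E_{k+1}(x)$, and it does so only if $\dist_E(x,X_j)\le R^E_{k+1}(x)$. In that case the ball of radius $R^E_{k+1}(x)$ about $x$ contains $X_j$ and another observation, so $R^E_{k+1}(x)\ge R^E_{j,1}/2$ as well. The integral in~\eqref{eq:T} therefore changes by at most
\begin{align*}
Q_j&=\int\frac{w(x)\,dx}{\lambda(E)\max\{\dist_E(x,X_j),\,R^E_{j,1}/2\}^d}\\
&\le1+d\ln^+\frac{2n^5}{R^E_{j,1}}+\frac{\int w}{\lambda(E)n^{5d}} .
\end{align*}
Here we split the integral at $\dist_E(x,X_j)=n^5$ and used polar coordinates for the inner part. On the torus, that part is bounded by its counterpart on $\bR^d$. The last term is $\lesssim1$, so $\|Q_j\|_{(m)}\lesssim m+\ln n$ by~\eqref{eq:logmom}. The integral in~\eqref{eq:T} is itself at most $\sum_jQ_j$, so it has all moments.

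Altogether, deleting $X_j$ while keeping all deterministic factors changes $T_k^E$ by a variable with $\|\cdot\|_{(m)}\lesssim k(m+\ln n)/n$. Inequality~\eqref{eq:burk} completes the proof. \hfill$\square$

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:small}}

Let $a_i$ be the columns of $A$, and let $\kappa=\sigma/(1+\sigma)\ge\theta$. Since $|a_i-\ell_ie_i|\le dn^{-3}$, inequality~\eqref{eq:L1} and Lemma~\ref{lem:class} give
\begin{equation}\label{eq:columns}
\|\Delta^2_{ta_i}f\|_1\lesssim(t\ell_i)^{\sigma_i}+(tn^{-3})^\kappa\lesssim\varepsilon t^\kappa\qquad(0<t\le1).
\end{equation}
Define
\[
G_j=\sup_{2^{-j-1}<t\le2^{-j}}|f_t-f|,\qquad G=\sum_{j\ge0}G_j .
\]
Clearly $|f_t-f|\le G$ for $0<t\le1$.

To bound $\int G_j$, put $r=2^{-j}$ and $\mathcal L=\sum_i\partial^2_{a_i}$. By~\eqref{eq:steklov} and~\eqref{eq:columns}, followed by a sufficiently fine mollification of $\bar f$, there is a smooth function $\phi$ with
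\[
\|f-\phi\|_1+r^2\|\mathcal L\phi\|_1\lesssim\varepsilon r^\kappa .
\]
For any function, let the subscript $t$ denote its average over $x+tE$. By the divergence theorem, the mean of $z\mapsto\phi(x+Az)$ over the sphere $|z|=t$ has derivative $(t/d)(\mathcal L\phi)_t(x)$ in $t$. Averages over balls are mixtures of these spherical means, so
\[
\sup_{0<t\le r}|\phi_t-\phi|\le\int_0^r\frac td\,|\mathcal L\phi|_t\,dt .
\]
Also $|(f-\phi)_t|\le2^d|f-\phi|_r$ for $r/2<t\le r$. Averaging preserves integrals, and therefore
\[
\int G_j\le(1+2^d)\|f-\phi\|_1+\frac{r^2}{2d}\|\mathcal L\phi\|_1\lesssim\varepsilon2^{-j\kappa}.
\]
Summing over $j$ gives $\int G\lesssim\varepsilon$.

It remains to bound the logarithm. Fix $x$ with $f(x)>0$ and $G(x)<\infty$, and omit it from the notation. If $f_t\ge f/2$, then $f|\ln(f_t/f)|\le2|f_t-f|\le2G$.

Otherwise, let $l\ge1$ be the least integer with $f_{2^{-l}t}\ge f/2$. It exists because $G_j\to0$. As $f$ is nonnegative, $f_t\ge2^{-ld}f_{2^{-l}t}\ge2^{-ld-1}f$, so $0\le\ln(f/f_t)\le l(d+1)$. The radii $t,t/2,\dots,2^{-(l-1)}t$ lie in distinct dyadic intervals, and at each of them the average is below $f/2$. Hence $G\ge lf/2$, and $f\ln(f/f_t)\le2(d+1)G$. \hfill$\square$

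\subsection{Proof of Lemma~\ref{lem:large}}

Let $0<\delta\le1$, let $\rho=M\delta^{-\beta}$, and let $B_\rho$ be the ball of radius $\rho$ about the origin. By~\eqref{eq:incl}, $tE/2$ contains a box with sides $t\ell_i/(2\sqrt d)$. So $B_\rho$ is covered by $D$ translates of $tE/2$, where
\[
D\lesssim\prod_i\Big(1+\frac\rho{t\ell_i}\Big)\lesssim1+\frac1t\prod_i\frac\rho{\ell_i}
\lesssim1+\frac{\varepsilon N}t\Big(\frac\varepsilon\delta\Big)^{d\beta}.
\]
The second step uses $t\ge1$ and $\rho\ge\ell_i$. The third uses $\varepsilon^{-\sum_i1/\sigma_i}=N\varepsilon^{1+d\beta}$.

If one of these translates contains a point $x$ with $F_x(t)<u$, then it lies in $x+tE$ and has mass less than $u$. Therefore
\[
\mu\{x:F_x(t)<u\}\le\delta+uD .
\]
The points within $\dist_E$-distance $t$ of $B_\rho$ form a set of volume at most $D(3t/2)^d\lambda(E)$. For every other $x$, the ball defining $F_x(t)$ misses $B_\rho$. By Fubini's theorem, the integral of $F_x(t)$ over these other $x$ is at most $\delta t^d\lambda(E)$. Markov's inequality gives
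\[
\frac u{\lambda(E)t^d}\,\lambda\{x:F_x(t)\ge u\}\le(3/2)^duD+\delta .
\]
Put $z=Nu/t$ and choose $\delta=\varepsilon\min\{1,z^\alpha\}$. Since $1-\alpha d\beta=\alpha$, we obtain $\delta+uD\lesssim u+\varepsilon(z+z^\alpha)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, so that
\[
J_K(y)=\frac{1-\mathsf T_K(1-2y)}{2K^2y}.
\]
All roots of $\mathsf T_K(1-2y)$ are positive. Its coefficients therefore alternate in sign, and their absolute values sum to $\mathsf T_K(3)\le6^K$. So the absolute values of the coefficients of $J_K$ sum to at most $6^K/K^2$.

Put $N=nK$ and $y=nu/(20K)$, so that $K^2y=Nu/20$. For large $n$ we have $n/2\le n+2-4K\le n$. If $y\le1$, then~\eqref{eq:J} gives $0\le J_K(y)\le\min\{1,(K^2y)^{-1}\}$. If $y>1$, then $(6y)^4\le e^{8y}$, and the function in~\eqref{eq:P} is at most
\[
K^{-8}(6y)^{4K}e^{-10Ky}\le K^{-8}e^{-2Ky}\lesssim(K^2y)^{-4}.
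\]
Thus it is $\lesssim(1+Nu)^{-4}$ on all of $(0,1)$. For $u\le1/N$ we have $J_K(y)\ge4/\pi^2$ and $(1-u)^n\ge1/4$, so its integral is $\gtrsim1/N$. This proves the bound on $P_K$.

Write $J_K(y)^4=\sum_{j=0}^{4K-4}\eta_jy^j$, where $\sum_j|\eta_j|\le6^{4K}/K^8$. Multiplying by $(u+(1-u))^{4K-4-j}$ shows that $u^j(1-u)^{n+2-4K}$ is a nonnegative combination of $b_1,\dots,b_{4K-3}$. The coefficients of this combination sum to its integral, which is at most $j!\,(2/n)^{j+1}$. Consequently
\[
\sum_k|c_{K,k}|\lesssim N\sum_j|\eta_j|\Big(\frac n{20K}\Big)^jj!\Big(\frac2n\Big)^{j+1}
=2K\sum_j\frac{|\eta_j|\,j!}{(10K)^j}\lesssim6^{4K},
\]
because $j!\le(4K)^j$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We follow the moment matching scheme of~\cite{wy,hjww}, with anisotropic bumps spread over a growing cube. Priors with properties like those below were obtained in~\cite{hjww} by duality. We give an explicit construction.

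\begin{lemma}\label{lem:priors}
For integers $b\ge2$ and $K\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,K^2]$ with the same moments up to order $K$, such that
\[
\int y^{b-1}d\nu_j\le1\quad(j=0,1),\qquad \int y\ln y\;d(\nu_0-\nu_1)\ge\frac1{54b^3}.
\]
\end{lemma}

\noindent\emph{Proof.} Let $H(t)=J_K(\sin^2t)^b\cos(4bKt)$. Let $\chi$ be the image of the signed measure $KH(t)\,dt/\pi$ on $[0,\pi]$ under $t\mapsto K^2\sin^2t$. Fej\'er's identity reads
\[
J_K(\sin^2t)=\sum_{|l|<K}\frac{K-|l|}{K^2}\,e^{2\mathrm ilt}.
\]
So the coefficients of $H$ in the system $e^{2\mathrm ilt}$ are nonnegative, sum to $H(0)=1$, and vanish unless $bK<|l|<3bK$. In particular, $\chi$ annihilates all polynomials of degree at most $K$.

Both $J_K(\sin^2t)$ and $K^2\sin^2t\,J_K(\sin^2t)$ lie in $[0,1]$, and $K\int_0^\pi J_K(\sin^2t)\,dt/\pi=1$. Hence $\int d|\chi|\le1$ and $\int y^{b-1}d|\chi|\le1$.

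The $l$-th Fourier coefficient of $\ln\sin^2t$ is $-1/|l|$ for $l\ne0$. For $|l|\ge2$, that of $\sin^2t\,\ln\sin^2t$ is therefore
\[
-\frac1{2|l|}+\frac1{4(|l|-1)}+\frac1{4(|l|+1)}=\frac1{2|l|(l^2-1)} .
\]
Since $\int y\,d\chi=0$, it follows that $\int y\ln y\,d\chi\ge K^3/(2(3bK)^3)$. Take for $\nu_0$ and $\nu_1$ the positive and negative parts of $\chi$. They have equal mass, and we complete both to probability measures by the same atom at zero. \hfill$\square$

\paragraph{The random densities.}
Fix an integer $b\ge4$ with $b-1\ge2p_i$ for every finite $p_i$. In this appendix, set
\[
K=\lceil\ln n\rceil,\qquad N=nK,\qquad \varepsilon=(NK^{2\iota})^{-\theta},\qquad
\ell_i^{s_i}=\begin{cases}\varepsilon^{\gamma_i},&p_i<\infty,\\ K^2\varepsilon^{\gamma_i},&p_i=\infty.\end{cases}
\]
Then $\ell_i\to0$, and by~\eqref{eq:theta} the product $v=\prod_i\ell_i$ equals $1/(N\varepsilon^{1+d\beta})$. The cube $[\frac12,\frac12+\frac12\varepsilon^{-\beta}]^d$ contains $D$ disjoint open axis-parallel boxes with sides $\ell_i$, where $D\asymp\varepsilon N$ and $D\le\varepsilon N$. Since $\theta<1$, $D$ grows at least like a positive power of $n$.

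Fix a smooth density $\varphi$ with compact support in $(0,1)^d$. Let $\varphi_1,\dots,\varphi_D$ be its rescaled copies on these boxes, and $\varphi_0$ its rescaled copy on $(0,\frac12)^d$, each of mass one. Draw $Y_1,\dots,Y_D$ independently, all from $\nu_0$ or all from $\nu_1$, and put
\[
\Psi=\sum_{j=1}^D\frac{Y_j}{100N}\varphi_j,\qquad Z=1+\int\Psi,\qquad f=\frac{\varphi_0+\Psi}Z .
\]
When $q=\infty$, everything is supported in $(0,1)^d$, so the construction also applies on the torus.

\paragraph{Membership in the class.}
By Lemma~\ref{lem:priors} and Chebyshev's inequality, with probability tending to one under either prior, $\sum_jY_j\le2D$ and $\sum_jY_j^{p_i}\le2D$ for every finite $p_i$. On this event, for finite $p_i$,
\[
\|\Psi\|_{p_i}+\ell_i^2\|\partial_i^2\Psi\|_{p_i}\lesssim N^{-1}v^{1/p_i-1}D^{1/p_i}\le\varepsilon^{\gamma_i}=\ell_i^{s_i}.
\]
For $p_i=\infty$ the left side is $\lesssim K^2/(Nv)=\ell_i^{s_i}$. Hence, in the standard basis,
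\[
\|\Delta^2_{te_i}\Psi\|_{p_i}\lesssim\ell_i^{s_i}\min\{1,t^2/\ell_i^2\}\le t^{s_i}.
\]
As $\varphi_0$ is smooth and $Z\ge1$, condition~\eqref{eq:smooth} holds for $L\ge L_0$. Moreover, $f$ has mass at most $\varepsilon$ outside $[0,\frac12]^d$, and none outside the ball of radius $\sqrt d\,\varepsilon^{-\beta}$. This gives~\eqref{eq:tail}, because $M\ge\sqrt d$.

\paragraph{Separation of the entropies.}
The supports are disjoint, so $h(f)=\Gamma/Z+\ln Z$, where
\[
\Gamma=h(\varphi_0)+\sum_{j=1}^D\frac{Y_j}{100N}\big(-\ln Y_j+h(\varphi)+\ln(100Nv)\big).
\]
Here $|\ln(100Nv)|\lesssim\ln n$. The means of $\Gamma$ and $Z$ are bounded, and their standard deviations are $\lesssim\sqrt D\ln n/N=o(\varepsilon)$. The mean of $Z$ is the same under both priors. By Lemma~\ref{lem:priors}, the two means of $\Gamma$ differ by $\gtrsim D/N\gtrsim\varepsilon$. So there are numbers $h_0,h_1$ with $|h_0-h_1|\gtrsim\varepsilon$ such that $(h(f)-h_j)/\varepsilon\to0$ in probability under prior $j$.

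\paragraph{The priors cannot be distinguished.}
Suppose that we observe a Poisson process with intensity $2n(\varphi_0+\Psi)$. Given the counts in the $D$ boxes, its law is the same under both priors. The counts are independent, and the $j$-th is mixed Poisson with random mean $Y_j/(50K)\le K/50$. Expand each Poisson probability in powers of the mean. The terms of degree at most $K$ agree under the two priors, so the total variation distance for one count is at most
\[
\sum_{l>K}\frac{(2K/50)^l}{l!}\le\sum_{l>K}\Big(\frac e{25}\Big)^l\le e^{-2K}\le n^{-2}.
\]
The total variation distance between the two laws of the process is thus at most $Dn^{-2}\to0$.

With probability tending to one, the process has at least $n$ points. Given the $Y_j$ and the number of points, $n$ of them chosen at random form an independent sample from $f$. If an estimator had $\cR_n(\hat h;\cF)\le c\varepsilon$, we could apply it to this sample and choose the nearer of $h_0$ and $h_1$. By Chebyshev's inequality, the error probability under each prior would be $O(c^2)+o(1)$. For small $c$, this contradicts the total variation bound. Hence the minimax risk is $\gtrsim\varepsilon\asymp(n(\ln n)^{1+2\iota})^{-\theta}$.

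\paragraph{The parametric term.}
Let $\varphi_0'$ be the translate of $\varphi_0$ to $(\frac12,1)^d$. The densities $(1-t)\varphi_0+t\varphi_0'$ belong to $\cF$ for $L\ge L_0$, after enlarging $L_0$ if necessary. Their entropy is $h(\varphi_0)-t\ln t-(1-t)\ln(1-t)$. For $t=\frac14$ and $t=\frac14+n^{-1/2}$, the entropies differ by $\gtrsim n^{-1/2}$, while the Kullback--Leibler divergence between the laws of the samples is bounded. The two-point method~\cite[Chapter 2]{tsy} gives a lower bound of order $n^{-1/2}$. \hfill$\square$

\end{document}
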